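\documentclass[a4paper,twocolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\Dec}{\mathrm{Dec}}

\begin{document}

\title{A Short Proof for Verifiable Coded Computation\\ of Multiple Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Kruglik and Kiah showed that, over a large enough finite field, a master node can have several distinct polynomials evaluated on private data in one round, despite stragglers, up to $A$ adversarial workers and up to $T$ colluding workers. We give a short proof of their theorem, with the same scheme, recovery threshold and costs. Correctness and security each follow from one use of the root bound for univariate polynomials. The security step is Shamir's counting argument, which replaces the encoding matrices, invertibility lemmas and entropy calculations of earlier proofs. One further lemma yields both of their verification theorems with sharper bounds, assuming a fresh key and at most $T$ workers that are adversarial or collude with an adversarial one. For linear combinations of products of square matrices over a field of size $q$, the bound on accepting a wrong result improves from $O(1/q)$ to $(q-1)^{-2}$.
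\end{abstract}

\begin{IEEEkeywords}
distributed computing, Lagrange coded computing, privacy, verifiability
\end{IEEEkeywords}

\section{Introduction}

A Master Node that hands a large computation to Worker Nodes faces three risks. Some workers may answer late (\emph{stragglers}), some may answer falsely (\emph{adversarial} workers), and some may pool what they receive in order to learn the data (\emph{colluding} workers). Coded computation addresses all three by sending each worker an encoded version of the data.

In~\cite{lcc}, Yu \emph{et al.}\ introduced \emph{Lagrange Coded Computing} (LCC), which evaluates one polynomial on many inputs. In~\cite{glcc}, Zhu \emph{et al.}\ encoded the inputs in groups and combined the groups through polynomial weights. In~\cite{kkk}, Kim, Kruglik and Kiah used such weights to evaluate a different polynomial on each group in a single round. Their main theorem~\cite[Thm.~4]{kkk} states the correctness, security and costs of this construction, which they call Scheme~4. They also gave two ways to detect wrong results, Schemes~4A and~4B. An approximate counterpart of Scheme~4 over the reals was recently studied in~\cite{borah}.

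The security proofs in this line of work pass through the encoding matrix. For LCC, a separate lemma shows that the rows multiplying the random masks form an MDS matrix~\cite[Lem.~2]{lcc}. In~\cite{glcc}, the invertibility of a generalized Cauchy matrix is followed by a chain of entropy identities. In~\cite{kkk}, the matrix is written out, a mutual information is reduced to a difference of two ranks, and one block is cited to be invertible. That calculation treats one group at a time and takes the data to have full entropy.

In this paper, we prove the main theorem of~\cite{kkk} without these steps. Once the data are fixed, the shares of $T$ workers determine the masks. Masks and shares range over the same finite set, so the shares are uniform. This covers all groups at once and every distribution of the data.

The ideas we use are classical. The counting argument is that of Shamir~\cite{shamir}, applied to the packed secret sharing of Franklin and Yung~\cite{fy}, and the decoding argument is the usual one for Reed--Solomon codes~\cite{rs}. For verification, we view cheating as an additive error that is independent of the key. This view underlies algebraic manipulation detection codes~\cite{amd} and their use in secure computation~\cite{genkin}, and it appears in~\cite{kkk} and~\cite{liu}. The schemes are those of~\cite{kkk}, where the checks are adapted from private information retrieval (see~\cite{pir}) and from Freivalds' test~\cite{freivalds}. Our contribution is the shorter derivation and the sharper bounds that it gives.

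Section~\ref{sec:prelim} states the problem and our contributions. Section~\ref{sec:scheme} contains the complete proof of the main theorem. Section~\ref{sec:verif} treats verification, and Section~\ref{sec:num} compares the bounds on an example.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and denote transposition by $\top$. The field $\FF$ has $q$ elements, and all vector spaces are finite-dimensional over $\FF$. Numbered items of~\cite{kkk} refer to its arXiv version. We use the root bound in the following form.

\begin{lemma}\label{lem:root}
Two univariate polynomials of degree less than $k$, with coefficients in a vector space, are equal if they agree at $k$ distinct points of $\FF$.
\end{lemma}
\begin{proof}
Each coordinate of their difference is a polynomial over $\FF$ of degree less than $k$ with $k$ roots, so it is zero.
\end{proof}

\subsection{Problem Formulation}

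The Master Node (MN) holds a dataset $\bX$ with entries in a vector space $\UU$. For $j\in[L]$, let $\psi_j:\UU^{s_j}\to\VV$ be a public polynomial map of total degree at most $D_j$. The Master Node wants the values
\[
\psi_j(\bX_{j,k}),\qquad j\in[L],\ k\in[\ell_j],
\]
where $\ell_j\ge1$ and each $\bX_{j,k}\in\UU^{s_j}$ is a tuple of entries of $\bX$. The tuples may overlap. Put $\ell=\sum_j\ell_j$.

Each of $d$ Worker Nodes (WN) privately receives one share and returns one response. There are two requirements.
\begin{itemize}[leftmargin=*]
\item \emph{$T$-Secure}: the joint distribution of the shares of any $T$ or fewer workers is the same for all datasets. Equivalently, these shares have zero mutual information with $\bX$ for every distribution of $\bX$.
\item \emph{Correctness}: the Master Node recovers all $\ell$ values from the first responses to arrive, even if up to $A$ of them, at unknown positions, are wrong.
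\end{itemize}

Costs are counted as in~\cite{kkk}. Upload is measured in elements of $\UU$ and download in elements of $\VV$. Computation in MN is the work of encoding one share, and computation in WN is the work of producing one response. Products of public field elements are precomputed, and an evaluation of $\psi_j$ is charged the number of products in $\psi_j$.

\subsection{Our Contributions}

Theorem~\ref{thm:main} is~\cite[Thm.~4]{kkk} in full, and its proof rests only on Lemma~\ref{lem:root}. Theorems~\ref{thm:A} and~\ref{thm:B} strengthen~\cite[Thms.~5 and~6]{kkk}. Both follow from Lemma~\ref{lem:verif}, which needs no union bound over the outputs and applies directly to the error-correcting decoder.

\section{Coded Computation Scheme}\label{sec:scheme}

We first recall Scheme~4. Let $q\ge d+\ell+T$, and fix pairwise distinct public elements of $\FF$: worker points $\alpha_1,\ldots,\alpha_d$, data points $\beta_{j,k}$ for $j\in[L]$ and $k\in[\ell_j]$, and mask points $\rho_1,\ldots,\rho_T$. Set
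\begin{equation}\label{eq:K}
K=\max_{j\in[L]}\{D_j(\ell_j+T-1)+\ell-\ell_j\}+1 .
\end{equation}

The Master Node draws masks $\bZ_{j,t}\in\UU^{s_j}$ uniformly, independently of each other and of $\bX$. It forms the Lagrange interpolants $f_j$, of degree less than $\ell_j+T$, with
\[
f_j(\beta_{j,k})=\bX_{j,k},\qquad f_j(\rho_t)=\bZ_{j,t}
\]
for $k\in[\ell_j]$ and $t\in[T]$. Worker $i$ receives the share $(f_j(\alpha_i))_{j\in[L]}$ and is asked for $h(\alpha_i)$, where
\begin{align*}
h(x)&=\sum_{j\in[L]}w_j(x)\,\psi_j(f_j(x)),\\
w_j(x)&=\prod_{j'\ne j}\ \prod_{k\in[\ell_{j'}]}(x-\beta_{j',k}).
\end{align*}

The Master Node collects $K+2A$ responses. Its decoder $\Dec$ returns a polynomial $g$ of degree less than $K$ that matches at least $K+A$ of them, and aborts if there is none. The outputs are $g(\beta_{j,k})/w_j(\beta_{j,k})$. The denominators are nonzero because the data points are distinct.

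\begin{theorem}[Scheme 4]\label{thm:main}
Let $A,T\ge0$, let $K$ be given by~\eqref{eq:K}, and let $d\ge K+2A$ and $q\ge d+\ell+T$. With at most $A$ adversarial and at most $T$ colluding workers, Scheme~4 is correct and $T$-secure, and it performs as follows.
\begin{itemize}[leftmargin=*]
\item Straggler Resistance: $d-K-2A$.
\item Upload Cost: $d\sum_j s_j$.
\item Download Cost: $K+2A$.
\item Computation in MN: $\sum_j(\ell_j+T)s_j$ scalar multiplications per worker.
\item Computation in WN: $L$ scalar multiplications, plus the products in $\psi_1,\ldots,\psi_L$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Correctness.} Two polynomials that each match $K+A$ of the $K+2A$ responses agree at $K$ points. By Lemma~\ref{lem:root}, the decoder therefore has at most one candidate. The polynomial $h$ is a candidate, since $\deg h<K$ by~\eqref{eq:K} and at most $A$ responses are wrong. At $\beta_{j,k}$, every weight except $w_j$ vanishes, so the output there is $\psi_j(f_j(\beta_{j,k}))=\psi_j(\bX_{j,k})$.

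\smallskip\noindent
\emph{Security.} Fix the dataset. Let $c_1,\ldots,c_T$ be the points of the colluding workers, completed with mask points if there are fewer than $T$. Consider the map
\[
(\bZ_{j,t})_{j,t}\ \longmapsto\ (f_j(c_t))_{j,t}
\]
from the finite set $\prod_j(\UU^{s_j})^T$ to itself. The right side and the data give $\ell_j+T$ values of each $f_j$. By Lemma~\ref{lem:root}, they determine $f_j$ and hence the masks. So the map is injective, and thus a permutation. As the masks are uniform, the colluding workers' shares are uniform, whatever the dataset.

\smallskip\noindent
\emph{Costs.} Any $K+2A$ responses suffice, which gives the straggler resistance and the download cost. Each of the $d$ shares has $\sum_j s_j$ entries. Each of the $s_j$ entries of $f_j(\alpha_i)$ is a linear combination of $\ell_j+T$ elements of $\UU$ with public coefficients. A worker evaluates each $\psi_j$ once and scales the result by the public number $w_j(\alpha_i)$.
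\end{proof}

\begin{remark}
Read literally, the weights in~\cite[Eq.~(12)]{kkk} also vanish at the mask points, although the threshold and Example~1 of that paper use the weights $w_j$ above. The literal version multiplies the $i$-th response by the public nonzero number $\prod_t(\alpha_i-\rho_t)$, which the decoder can divide out. All our results therefore hold under either reading.
\end{remark}

\begin{example}\label{ex:run}
As in~\cite[Ex.~1]{kkk}, let $T=1$ and suppose that we want the matrices $X_1^2$, $X_2^2$ and $X_1X_2+X_2X_3^2$. Here $(\ell_1,D_1)=(2,2)$ and $(\ell_2,D_2)=(1,3)$, so $K=6$. Given the data, two points of the quadratic $f_1$ and one point of the line $f_2$ are fixed. One share supplies one more point of each, so it corresponds to exactly one choice of masks. It does not matter that $X_1$ and $X_2$ occur in both groups.
\end{example}

\section{Results Verification}\label{sec:verif}

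If more than $A$ responses are wrong, the decoder may return a wrong polynomial. Schemes~4A and~4B detect this with a secret key and no additional responders. We keep the conditions on $d$ and $q$ from Theorem~\ref{thm:main}.

Throughout this section, the adversarial workers and all who collude with them form a fixed coalition of size at most $T$. Their responses, and the set of $K+2A$ responders, may be any function of the dataset, the coalition's shares, and coins independent of the key and the masks. The key is drawn independently of the dataset and the masks, and it is used for one run. Constant terms of the $\psi_j$ are public, so we drop them and let the Master Node add them at the end.

Both schemes have the following form. For each $j$, the key determines an encoding $\bY\mapsto\hat{\bY}$ of inputs and a \emph{linear} map $\tau_j:\VV\to\WW$. There is also a polynomial map $\hat\psi_j$, of degree at most $D_j$ and not depending on the key, such that
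\begin{equation}\label{eq:tag}
\hat\psi_j(\hat{\bY})=\bigl(\psi_j(\bY),\,\tau_j(\psi_j(\bY))\bigr)\quad\text{for all }\bY .
\end{equation}
The Master Node runs Scheme~4, with the same $K$, on the maps $\hat\psi_j$ and the inputs $\hat{\bX}_{j,k}$. It \emph{accepts} if the decoder does not abort and, for every $j$, each output $(y,z)$ of group $j$ satisfies $z=\tau_j(y)$. Its results are then the values $y$.

By Theorem~\ref{thm:main}, such a scheme is $T$-secure, and it accepts the right results when at most $A$ responses are wrong. Let $\varepsilon$ be the probability that it accepts and some result is wrong.

\begin{lemma}\label{lem:verif}
For every dataset and every strategy of the coalition,
\[
\varepsilon\le\max_{j\in[L]}\ \max_{b\in\VV\setminus\{0\},\,a\in\WW}\ \mathbb{P}\bigl(\tau_j(b)=a\bigr),
\]
where the probability on the right is over the key.
\end{lemma}

\begin{proof}
By the security step of Theorem~\ref{thm:main}, the coalition's shares are uniform for every key. Hence we may fix these shares and the coins without changing the distribution of the key. This fixes the set of responders. It also fixes the vector $e$ of received minus honest responses, because $e$ vanishes outside the coalition and a worker's honest response is a public function of its share.

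Let $h$ be the honest response polynomial, identified with its values at the responders' points. A polynomial $g$ matches $h+e$ exactly where $g-h$ matches $e$. Since $\deg h<K$, it follows that
\begin{equation}\label{eq:shift}
\Dec(h+e)=h+\Dec(e),
\end{equation}
where the two sides abort together. So either the decoder aborts for all keys, or each output is the true pair~\eqref{eq:tag} plus an offset $(b,a)$ that does not depend on the key.

If every offset has $b=0$, all results are right. Otherwise, pick one output with $b\ne0$, say in group $j$ with true result $y$. It passes the check only if $\tau_j(y)+a=\tau_j(y+b)$, that is, only if $\tau_j(b)=a$.
\end{proof}

The same proof applies if the two components of the responses are decoded separately, since~\eqref{eq:shift} holds for each.

\subsection{Verification Scheme 4A}

Write $\psi_j=\sum_{r=1}^{r_j}p_{j,r}$, where $p_{j,r}$ is the homogeneous component of degree $\delta_{j,r}\ge1$. Let $\Delta_j$ be the least common multiple of these degrees. The key $v$ is uniform on $\FF\setminus\{0\}$, and
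\begin{align*}
\hat{\bY}&=\bigl(\bY,\ v^{\Delta_j/\delta_{j,1}}\bY,\ \ldots,\ v^{\Delta_j/\delta_{j,r_j}}\bY\bigr),\\
\hat\psi_j(\bY_0,\ldots,\bY_{r_j})&=\Bigl(\psi_j(\bY_0),\ \sum_{r=1}^{r_j}p_{j,r}(\bY_r)\Bigr).
\end{align*}
Entries that $p_{j,r}$ does not use may be left out of $\bY_r$.

\begin{theorem}[Scheme 4A]\label{thm:A}
Against a coalition of size at most $T$, Scheme~4A has
\[
\varepsilon\le\max_{j\in[L]}\frac{\gcd(\Delta_j,q-1)}{q-1}.
\]
In particular, $\varepsilon=O(1/q)$ for fixed degrees.
\end{theorem}

\begin{proof}
By homogeneity, \eqref{eq:tag} holds with $\tau_j(y)=v^{\Delta_j}y$. For $b\ne0$, the equation $v^{\Delta_j}b=a$ allows at most one value of $v^{\Delta_j}$. As $\FF\setminus\{0\}$ is cyclic of order $q-1$, at most $\gcd(\Delta_j,q-1)$ keys give that value. Now apply Lemma~\ref{lem:verif}.
\end{proof}

\subsection{Verification Scheme 4B (for square matrices)}

Let $\UU=\VV=\FF^{n\times n}$, and let each $\psi_j$ be an $\FF$-linear combination of products of at most $D_j$ input matrices. The key consists of independent vectors $u_j,v_j$, $j\in[L]$, each uniform on $\FF^n\setminus\{0\}$. With $I$ the $n\times n$ identity, put
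\[
J=\begin{bmatrix}I\\0^\top\end{bmatrix},\qquad
P_j=\begin{bmatrix}I\\u_j^\top\end{bmatrix},\qquad
Q_j=\begin{bmatrix}I&v_j\end{bmatrix}.
\]
In each product of $\psi_j$, a factor $M$ is encoded as $P_jMJ^\top$ if it is first, as $JMQ_j$ if it is last, and as $JMJ^\top$ if it is in between. A lone factor is encoded as $P_jMQ_j$. These are the bordered matrices of~\cite{kkk}. The map $\hat\psi_j$ takes the same linear combination of the products of the encoded factors. We regard its value as a pair, consisting of the top left $n\times n$ block and the border.

\begin{theorem}[Scheme 4B]\label{thm:B}
For $\psi_j$ as above, against a coalition of size at most $T$, Scheme~4B has
\[
\varepsilon\le\Bigl(\frac{q^{n-1}}{q^n-1}\Bigr)^2\le\frac1{(q-1)^2}.
\]
\end{theorem}

\begin{proof}
Since $J^\top J=I$, the encoded factors of $M_1\cdots M_r$ multiply to $P_jM_1\cdots M_rQ_j$. Thus, with $y=\psi_j(\bY)$,
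\[
\hat\psi_j(\hat{\bY})=P_j\,y\,Q_j=
\begin{bmatrix}y&yv_j\\u_j^\top y&u_j^\top yv_j\end{bmatrix}.
\]
This is~\eqref{eq:tag} with $\tau_j(y)=(yv_j,\,u_j^\top y,\,u_j^\top yv_j)$. For a nonzero matrix $b$, at most $q^{n-1}$ vectors $v_j$ give a prescribed value of $bv_j$. The same holds for $u_j$ and $u_j^\top b$. As $u_j$ and $v_j$ are independent, Lemma~\ref{lem:verif} gives the first inequality. The second holds because $q^{n-1}(q-1)\le q^n-1$.
\end{proof}

\begin{remark}\label{rem:tight}
The bound in Theorem~\ref{thm:A} and the first bound in Theorem~\ref{thm:B} are attained when $L=1$, $A=0$ and $T\ge1$. The decoder then interpolates, so an error added by one responder shifts every output by a nonzero multiple of that error. In Scheme~4A, an error $(b,b)$ with $b\ne0$ is accepted exactly when $v^{\Delta_1}=1$. In Scheme~4B, take the error matrix with ones in its four corners and zeros elsewhere. It is accepted exactly when $u_1$ and $v_1$ both have first coordinate~$1$.
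\end{remark}

\section{Numerical Results}\label{sec:num}

The schemes are unchanged, so only the bounds on $\varepsilon$ need comparing. Consider Example~\ref{ex:run} with $A=0$ and one adversarial worker, where $\Delta_1=2$ and $\Delta_2=6$. For Scheme~4A, the proof in~\cite{kkk} gives $\sum_j\ell_j\Delta_j/(q-1)=10/(q-1)$, while Theorem~\ref{thm:A} gives $\gcd(6,q-1)/(q-1)$. For Scheme~4B, the bound in~\cite{kkk} is $O(1/q)$, while Theorem~\ref{thm:B} gives $(q-1)^{-2}$ for every $n$. Table~\ref{tab:eps} lists some values.

\begin{table}[h]
\centering
\caption{Upper bounds on $\varepsilon$ (rounded) for Example~\ref{ex:run} with $A=0$.}
\label{tab:eps}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
$q$ & 4A, \cite{kkk} & 4A, Thm.~\ref{thm:A} & 4B, Thm.~\ref{thm:B}\\
\hline
$257$ & $3.9\times10^{-2}$ & $7.8\times10^{-3}$ & $1.5\times10^{-5}$\\
\hline
$2^{16}$ & $1.5\times10^{-4}$ & $4.6\times10^{-5}$ & $2.3\times10^{-10}$\\
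\hline
$2^{31}$ & $4.7\times10^{-9}$ & $4.7\times10^{-10}$ & $2.2\times10^{-19}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We derived the main theorem of Kim, Kruglik and Kiah from two uses of the root bound. The correct responses determine $h$, which gives correctness. The data and $T$ shares determine the masks, which gives security. The resulting uniformity of the shares, together with~\eqref{eq:shift}, reduces each of their verification theorems to counting the keys that solve $\tau_j(b)=a$. Our analysis covers one run with a fresh key and does not address key reuse.

\end{document}
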